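# The cost of scalable simultaneous inference without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a symmetry assumption on the regressors, Moore-Penrose debiasing gives root-$n$ confidence intervals for all $p$ coefficients of an $s$-sparse linear model from a few scans over the regressors, using little memory. We prove that no algorithm can do this without symmetry. We consider Gaussian regressors with an unknown, well-conditioned covariance matrix and $2\le s=o(\sqrt n/\log p)$, so that root-$n$ intervals exist. An algorithm that has $B$ bits of memory and prints each such interval once needs $p^{2-o(1)}/B$ reads, in whatever order it reads and prints. If it makes $R$ sequential scans over the columns and $RB+ns\le p^{1-\eta}$ for a fixed $\eta>0$, its worst-case interval length is at least of order $\sqrt{s\log p/n}$, a rate that is attained without debiasing. Finally, suppose $n=o(p)$, $\sqrt{\log p}\ll s\ll\sqrt n/\log^3p$ and $n\log p\lesssim B\le ps^2$. Then the smallest $RB$ that permits root-$n$ intervals is $ps^2$, up to logarithmic factors. The lower bounds use no complexity conjecture.

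## 1 Introduction

In genetic association studies and similar applications, the number of regressors $p$ is so large that the regressor matrix is often kept on disk and read one variable at a time. Whether confidence intervals can be reported for all coefficients then depends on the number of reads and on the working memory.

The debiased lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) gives intervals of length $O(n^{-1/2})$ from $n$ observations when at most $s=o(\sqrt n/\log p)$ coefficients are nonzero. It solves one auxiliary problem per coefficient, and each problem involves all regressors.

Boot and Nibbering (2017) replace these problems by a rescaled Moore-Penrose pseudoinverse. Once an $n\times n$ matrix and an initial fit are stored, their interval for a coefficient uses only the corresponding column. The price is a spherical symmetry assumption. Their simulations show undercoverage for some asymmetric designs, which raises the question whether another method could be equally cheap without the assumption.

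This paper shows that no such method exists, even for Gaussian regressors whose covariance matrix has eigenvalues arbitrarily close to one. We prove three lower bounds for algorithms that have $B$ bits of memory and print each interval once. All assume $2\le s=o(\sqrt n/\log p)$.

The first allows the data to be read in any adaptive order. Root-$n$ intervals for all coefficients then require $p^{2-o(1)}/B$ reads. When $n$ and $B$ are $p^{o(1)}$, dropping symmetry therefore raises the running time from nearly linear to nearly quadratic in $p$.

The second concerns algorithms that, like the pseudoinverse method, make $R$ scans over the columns. If $RB+ns\le p^{1-\eta}$, the worst-case length is at least of order $\sqrt{s\log p/n}$. This is the $l_2$ error of the lasso on the entire coefficient vector, so debiasing gains nothing on this budget. Near the sparsity boundary, the rate deteriorates from $n^{-1/2}$ to about $n^{-1/4}$.

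The third shows that root-$n$ intervals require $RB\gtrsim ps^2/\log^2p$ when $n=o(p)$ and $s^2/\log p\to\infty$. Under a slightly stronger sparsity condition, we give an algorithm that attains this bound up to logarithmic factors. Near the sparsity boundary, scans times memory must thus be about $np$, the size of the regressor matrix.

The closest work is by Chen and Zhang (2026), who study regressors that are split over $D$ machines. They compute each debiasing score in $O(\log n)$ rounds with $O(n)$ words of memory. For all $p$ coefficients, this corresponds to $RB$ of order $np$ up to logarithms. Their lower bound of order $Dn\log n$ bits concerns estimation and a single score, and does not grow with $p$. Our bounds apply to any method that produces intervals, and identify $ps^2$ as the cost of producing all of them.

Steinhardt and Duchi (2015), Braverman et al. (2016) and Dagan and Shamir (2018) prove memory or communication bounds for sparse estimation and correlation detection. There the observations are streamed or distributed, and random access is excluded. Cai and Guo (2017) and Javanmard and Montanari (2018) give statistical lower bounds, which exceed $n^{-1/2}$ only outside our sparsity range. To our knowledge, no unconditional lower bound that is superlinear in $p$ was known for the time needed for simultaneous inference with random access and limited memory.

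Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

**Notation** $\quad$ We write $\|a\|$ for the Euclidean norm of a vector, $\|a\|_q$ for its $l_q$-norm and $\|a\|_0$ for its number of nonzero entries. For a matrix, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms. The $j$-th column of $X$ is $x_j$, the $j$-th unit vector is $e_j$, and $1_S$ is the indicator vector of a set $S$. Total variation distance and Kullback-Leibler divergence are denoted by TV and KL, and $\Phi$ is the standard normal distribution function. The positive constants $c$ and $C$ may change between lines and depend only on the constant $\kappa$ in Assumption 2.

## 2 High-dimensional linear regression

We observe
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where the $n\times p$ matrix $X$ has independent $N(0,\Sigma)$ rows and is independent of $\varepsilon$. The law of $(y,X)$ is $P_{\beta,\Sigma}$, and $(\beta,\Sigma)$ ranges over a set $\Theta$ specified in Section 3.1.

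### 2.1 Algorithms and their accuracy

An *algorithm with $T$ reads and $B$ bits* runs for $T$ steps and carries a state in $\{0,1\}^B$, with $B\ge1$, from one step to the next. It has free access to $y$, to the step number, and to an unlimited random seed. In each step it chooses a column of $X$ and sees it exactly. It then updates its state and may print any number of estimates $(j,\hat\beta_j)$. All rules are arbitrary measurable functions.

Each coefficient is printed exactly once, in any order. Printed values cannot be read back and do not count towards the memory. Since computation is free and a read reveals a whole column, a lower bound on $T$ also bounds the running time of programs that access single entries or rows.

The algorithm makes *$R$ scans* if it reads $x_1,\dots,x_p$ in this order $R$ times, so that $T=Rp$.

An algorithm has *accuracy $L$* if
$$P_{\beta,\Sigma}\big(\sqrt n\,|\hat\beta_j-\beta_j|>L\big)\le0.1\qquad\text{for all }(\beta,\Sigma)\in\Theta\text{ and all }j.\tag{2}$$
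Suppose intervals have 95% coverage and expected length at most $L/(10\sqrt n)$, uniformly over $\Theta$ and $j$. By Markov's inequality, their midpoints have accuracy $L$. Lower bounds on $L$ are therefore lower bounds on interval length. Only marginal coverage is required, so the bounds do not reflect a correction for multiple testing.

### 2.2 The Moore-Penrose pseudoinverse

The estimator of Boot and Nibbering (2017) can be written as
$$\hat\beta_j=\hat\beta_j^{\rm init}+\frac{x_j^\top(XX^\top)^{-1}(y-X\hat\beta^{\rm init})}{x_j^\top(XX^\top)^{-1}x_j}.\tag{3}$$
One scan accumulates $XX^\top$ and the residual, with $O(\log p)$ bits per entry. A second scan prints the estimates and their standard errors. The same is true for the ridge adjusted version.

Their theory requires only an $l_1$ error bound for $\hat\beta^{\rm init}$. With the initial estimator below, the method uses $O(\log p)$ scans and $O(n^2\log p)$ bits, and it gives root-$n$ intervals when $\Sigma=I_p$.

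### 2.3 A thresholded approximate inverse

To show that the lower bounds can be attained, we use iterative thresholding (Blumensath and Davies, 2009) with fresh rows in each iteration. Define, entrywise,
$$\mathcal T_\lambda(x)=\operatorname{sign}(x)\,\lambda\,\big(\lfloor|x|/\lambda\rfloor-1\big)_+.$$
Let the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, put $\vartheta=1-\kappa^{-2}$, and let $K=O(\log p)$ be the smallest integer with $\vartheta^{K-1}\le1/p$. Let $C_1$ be a sufficiently large constant.

**Algorithm 1.** *Inference with limited memory.*

1. Take disjoint batches of rows $(y^{(i)},X^{(i)})$ of sizes $n_i=\lfloor n/(2(K+1-i)^2)\rfloor$, for $i=1,\dots,K$. With $\lambda_i=C_1\sqrt{\log p/n_i}$ and $b^0=0$, compute
$$b^i=\mathcal T_{\lambda_i}\Big(b^{i-1}+\frac{1}{\kappa n_i}X^{(i)\top}\big(y^{(i)}-X^{(i)}b^{i-1}\big)\Big),\qquad\hat\beta^{\rm init}=b^K.$$
2. Set $\lambda=1/(s\log^2p)$ and $m=\lceil C_1^2\lambda^{-2}\log p\rceil$. Let $\hat\Sigma_i$ be the sample second moment matrix of the $i$-th block of $m$ rows. Let $(y_*,X_*)$ be the last $n_*=n-Km$ rows.
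3. For each $j$, set $w^0=e_j$ and compute
$$w^i=\mathcal T_\lambda\big((I_p-\hat\Sigma_i/\kappa)w^{i-1}\big),\quad i=1,\dots,K,\qquad\gamma_j=\frac1\kappa\sum_{i=0}^{K-1}w^i.$$
4. Print $\hat\beta_j=\hat\beta_j^{\rm init}+\gamma_j^\top X_*^\top(y_*-X_*\hat\beta^{\rm init})/n_*$ with standard error $\sqrt{\hat\omega_j/n}$, where $\hat\omega_j=\gamma_j^\top\hat\Sigma_{K+1}\gamma_j$.

Steps 3 and 4 are run in parallel for as many coefficients as fit in memory, as in Chen and Zhang (2026). The saving here is that a coefficient occupies about $s^2$ numbers instead of $n$.

### 2.4 Computational complexity

Table 1 summarizes the results. Each line holds under the conditions of the result cited.

**Table 1: Resources and worst-case interval length**

| Covariance | Resources | Length | Source |
|---|---|---|---|
| $I_p$ | $O(\log p)$ scans, $O(n^2\log p)$ bits | $\lesssim n^{-1/2}$ | Boot and Nibbering (2017) |
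| unknown | any order, $TB\le p^{2-\eta}$ | $\gtrsim\sqrt{\log p/n}$ | Theorem 1 |
| unknown | scans, $RB+ns\le p^{1-\eta}$ | $\gtrsim\sqrt{s\log p/n}$ | Theorem 2 |
| unknown | $O(\log p)$ scans, $O(n\log p)$ bits | $\lesssim\sqrt{s\log p/n}$ | Theorem 4(a) |
| unknown | scans, $RB=o(ps^2/\log^2p)$ | $\gg n^{-1/2}$ | Theorem 3 |
| unknown | scans, $RB=O(ps^2\log^7p)$ | $\lesssim n^{-1/2}$ | Theorem 4(b) |

## 3 Theoretical results

### 3.1 Assumptions

Limits are taken as $p\to\infty$, and $n$, $s$ and the algorithm may depend on $p$.

**Assumption 1.** *We have $n<p$ and $2\le s=o(\sqrt n/\log p)$.*

**Assumption 2.** *Model (1) holds. For a fixed $\kappa>1$, the set $\Theta$ consists of all $(\beta,\Sigma)$ such that $\|\beta\|_0\le s$, $\|\beta\|\le1$, and $\Sigma$ has unit diagonal and eigenvalues in $[\kappa^{-1},\kappa]$.*

Under these assumptions, the method of Javanmard and Montanari (2014) has bounded accuracy. Any loss found below is therefore due to the resource constraints alone. The designs in Assumption 2 satisfy Assumption 2a of Boot and Nibbering (2017), but need not satisfy their symmetry assumption. The constant $\kappa$ can be arbitrarily close to one. Algorithms may use $s$, $\kappa$ and the noise level.

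### 3.2 Theorems

The first theorem places no restriction on the order of the reads.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $1\le L\le\sqrt{\log p}$. For all large $p$, every algorithm with $T$ reads, $B$ bits and accuracy $L$ satisfies*
$$TB\ge p^2\exp\big(-CL\sqrt{\log p}\big).$$

See Appendix B.1 for the proof. Any accuracy $L=o(\sqrt{\log p})$ thus requires $TB\ge p^{2-o(1)}$. The proof uses only two nonzero coefficients, and covariance matrices that are block diagonal after a permutation, with blocks of size $O(\sqrt{\log p})$. Assuming a sparse precision matrix would therefore not help.

The argument cuts the computation into stages, following Borodin and Cook (1982); see Chakrabarti and Chen (2017) for an application to hidden pairs. In our problem a tenth of the outputs may be wrong, and under $\beta=0$ the correct output is trivial. The difficulty is that the noise imitates a signal on a small fraction of the columns. Uniform validity forces the algorithm to react to these columns in its estimates for the regressors that are correlated with them.

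For scanning algorithms, the loss grows with the sparsity.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. For all large $p$, every algorithm with $R$ scans, $B$ bits and accuracy $L$, where $RB+ns\le p^{1-\eta}$, satisfies*
$$L\ge c\,\eta\sqrt{s\log p}.$$

See Appendix B.2 for the proof. In the hard instance, one regressor is correlated with $s-1$ others whose small coefficients cancel its marginal effect. Configurations of this type also underlie the statistical bounds of Cai and Guo (2017) and Javanmard and Montanari (2018). Their correlations are too weak to be detected. Ours are easy to detect from the full data, but cannot be located in a few scans. When $n^2\le p^{1-2\eta}$, the theorem covers (3) as implemented in Section 2.2, and every modification of comparable cost.

The next theorem remains informative when the memory exceeds $p$ bits.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $n=o(p)$ and $s^2/\log p\to\infty$. If algorithms with $R$ scans and $B$ bits have accuracy $L$, and $RB=o(ps^2/\log^2p)$, then $L\to\infty$.*

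See Appendix B.3 for the proof. Here many regressors are each correlated with almost $s^2$ others, with Gaussian weights. On average over the weights, adding a sparse signal is equivalent to moving one weight vector by about $1/s$. Noticing such a move takes about $s^2$ bits, and the algorithm does not know which regressor is affected.

The proofs of Theorems 2 and 3 use only that at most $2RB$ bits pass between the two halves of the columns. Both results therefore also hold for two machines that share $y$, hold half of the regressors each, and exchange $2RB$ bits interactively.

The last theorem gives the matching upper bounds.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $s=o(\sqrt n/\log^3p)$.*

*(a) Step 1 of Algorithm 1 can be run with $O(\log p)$ scans and $O(n\log p)$ bits. For large $p$, it has accuracy $C\sqrt{s\log p}$.*

*(b) For every $B\ge Cn\log p$, Algorithm 1 can be run with $B$ bits and*
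$$R\le C\log p\,\Big(1+\frac{ps^2\log^6p}{B}\Big)$$
*scans. Uniformly over $\Theta$,*
$$\sqrt n(\hat\beta-\beta)=Z+\Delta,\qquad Z\mid X\sim N(0,\hat\Omega),\qquad\|\Delta\|_\infty=o_p(1).$$
*Moreover, $\max_j|\hat\omega_j/\hat\Omega_{jj}-1|=o_p(1)$, and $c\le\hat\Omega_{jj}\le C$ for all $j$ with probability tending to one.*

See Appendix B.4 for the proof. Part (a) attains the rate of Theorem 2 up to a constant. For bounded $s$, it also attains the accuracy $\sqrt{\log p}$ that Theorem 1 imposes when $TB\le p^{2-\eta}$.

For $B\le ps^2$, part (b) gives root-$n$ intervals with $RB\le Cps^2\log^7p$. Theorem 3 is thus sharp up to logarithms, and the exponent 2 in Theorem 1 is sharp when $s=p^{o(1)}$.

## 4 Conclusion

The low cost of pseudoinverse debiasing cannot be extended to general well-conditioned Gaussian designs by any algorithm. With $p^{o(1)}$ bits of memory, root-$n$ intervals for all coefficients take nearly quadratic time. When $p$ is polynomially larger than $n^2$, an algorithm with the scans and memory of the pseudoinverse method cannot improve on the worst-case rate of its initial estimator.

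Two questions remain open. We have not determined the optimal length for values of $RB$ between $p$ and $ps^2$. In addition, Theorem 1 gives no superlinear time bound for random access algorithms with $p$ or more bits of memory.

## Appendix A: Preliminary results

Put $\rho_0=\min\{1/8,(1-\kappa^{-1})/2\}$. A covariance matrix with unit diagonal and $\|\Sigma-I_p\|\le2\rho_0$ is allowed by Assumption 2.

If $S_1$ and $S_2$ have eigenvalues in $[1/2,2]$, then Pinsker's inequality gives
$$\mathrm{TV}\big(N(\mu_1,S_1)^{\otimes m},N(\mu_2,S_2)^{\otimes m}\big)\le C\sqrt m\,\big(\|\mu_1-\mu_2\|+\|S_1-S_2\|_F\big).\tag{A.1}$$

### A.1 A Gaussian shift approximation

Let $\bar y=y/\|y\|$, and let the columns of $O_y$ be an orthonormal basis of the orthogonal complement of $y$. Decompose
$$X=\bar yz^\top+O_y\tilde X,\qquad z\in\mathbb R^p,\quad\tilde X\in\mathbb R^{(n-1)\times p}.\tag{A.2}$$
Let $Q_{\beta,\Sigma}$ be the law of $(y,X)$ when $y$, $z$ and $\tilde X$ are independent, $y\sim N(0,I_n)$, $z\sim N(\sqrt n\,\Sigma\beta,\Sigma)$, and $\tilde X$ has independent $N(0,\Sigma)$ rows. Then $Q_{0,\Sigma}=P_{0,\Sigma}$, and $Q_{\beta,\Sigma}$ arises from this law by adding $\sqrt n\,\bar y\beta^\top\Sigma$ to $X$.

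**Lemma A.1.** *If $\epsilon=\beta^\top\Sigma\beta\le1$, then $\mathrm{KL}(Q_{\beta,\Sigma}\,\|\,P_{\beta,\Sigma})\le C(n\epsilon^2+\epsilon)$.*

Proof: Appendix C.1.

Given an algorithm with accuracy $L$, we say that it *clears* $j$ if $\sqrt n|\hat\beta_j|\le L$. By (2) and Lemma A.1, for parameters in $\Theta$,
$$P_{0,\Sigma}(j\text{ is cleared})\ge0.9,\tag{A.3}$$
$$Q_{\beta,\Sigma}(j\text{ is cleared})\le0.1+o(1)\quad\text{if }\sqrt n|\beta_j|>2L\text{ and }n\|\beta\|^2\le Cs\log p.\tag{A.4}$$
The $o(1)$ term is uniform, because $s\log p=o(\sqrt n)$.

### A.2 Marking

We use rejection sampling, in the spirit of the rejection kernels of Brennan et al. (2018). Let $t,b>0$. Given $\zeta\sim N(0,1)$, *mark* it with probability $\exp\{t(\zeta-t-b)\}$ if $\zeta\le t+b$, and leave it unmarked otherwise. The overall probability of a mark is
$$q=\Phi(b)\exp(-t^2/2-bt).\tag{A.5}$$
Given a mark, $\zeta$ is distributed as $N(t,1)$ conditioned on $(-\infty,t+b]$. This law is within total variation distance $1-\Phi(b)$ of $N(t,1)$. Marks are drawn independently for different variables, and the algorithm does not see them.

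### A.3 Two entropy inequalities

For a random vector or matrix, let Ent denote the divergence of its law from the standard normal law. For a probability density $f$ with respect to the standard normal law, we write $\operatorname{Ent}f$ for this divergence and $\mu_f$ for the mean.

**Lemma A.2.** *(i) Let $G$ be a random matrix with a bounded density with respect to the standard normal law. For unit vectors $v_i$ and weights $a_i\ge0$,*
$$\sum_ia_i\operatorname{Ent}(Gv_i)\le\Big\|\sum_ia_iv_iv_i^\top\Big\|\operatorname{Ent}(G).$$
*(ii) Let $f$ and $g$ be bounded densities with respect to $N(0,I_m)$. Let $\xi$ and $\chi$ be jointly normal, each $N(0,I_m)$, with cross-covariance $rI_m$ and $0\le r<1$. Then*
$$-\log E[f(\xi)g(\chi)]\le\frac{2r^2(\operatorname{Ent}f+\operatorname{Ent}g)-r\,\mu_f^\top\mu_g}{1-r^2}.$$

Proof: Appendix C.2. Part (i) is the entropic Brascamp-Lieb inequality of Carlen and Cordero-Erausquin (2009). Part (ii) is closely related to the correlation inequality of Chakrabarti and Regev (2012) and the data processing inequality of Hadar et al. (2019).

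## Appendix B: Proofs of the main theory

### B.1 Proof of Theorem 1

We first note that $T\ge p/2$. Otherwise, some column $j$ is read with probability below $1/2$ under $P_{0,I}$. For $\beta=3Le_j/\sqrt n$, passing to $Q_{\beta,I}$ changes only that column. By (A.3), $j$ is then still cleared with probability at least $0.4$, contradicting (A.4).

**The design.** Set
$$k=4\lceil\sqrt{\log p}/L\rceil,\qquad N=\lfloor p/(k+1)\rfloor,\qquad M=Nk,\qquad\alpha=\rho_0/\sqrt k.$$
Call the first $N$ columns *centers* and the next $M$ columns *leaves*. Let $\pi$ assign the leaves to the centers uniformly at random, subject to each center receiving $k$ leaves. Columns that are not leaves are independent $N(0,I_n)$. For a leaf $l$, put
$$x_l=\alpha x_{\pi(l)}+\sqrt{1-\alpha^2}\,w_l,$$
with independent $w_l\sim N(0,I_n)$. Given $\pi$, the covariance matrix $\Sigma_\pi$ has unit diagonal and $\|\Sigma_\pi-I_p\|\le\rho_0+\rho_0^2$.

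We run the algorithm with $\beta=0$. The variables $\bar y^\top w_l$ are independent standard normal. Mark them with $t=3L/\alpha$ and $b=3$, and note that $1\le t^2\le CL\sqrt{\log p}\le C\log p$. Let $Y$ be the number of marked leaves whose center is cleared. We bound $EY$ from both sides.

**Upper bound.** Fix $\pi$ and a leaf $l$, and define
$$\sqrt n\,\beta=\frac{t\,(e_l-\alpha e_{\pi(l)})}{\sqrt{1-\alpha^2}}.$$
Then $\sqrt n\,\Sigma_\pi\beta=t\sqrt{1-\alpha^2}\,e_l$, so $Q_{\beta,\Sigma_\pi}$ arises by adding $t\bar y$ to $w_l$. Conditional on $l$ being marked, the law of the data is therefore within $1-\Phi(3)<0.002$ of $Q_{\beta,\Sigma_\pi}$. Since $\|\beta\|_0=2$ and $\sqrt n|\beta_{\pi(l)}|\ge3L$, (A.4) gives, for large $p$,
$$EY\le0.11\,qM.\tag{B.1}$$

**Lower bound.** Cut the computation into stages of
$$T_0=\lfloor M(8N)^{-2/k}/4\rfloor$$
steps, the last possibly shorter. As $1\le T_0\le T$, there are at most $2T/T_0$ stages.

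Fix a stage and a state $\sigma\in\{0,1\}^B$, and run the stage from $\sigma$. For this run, define:

- $U_\sigma$, the set of centers that are cleared;
- $H_\sigma$, the number of centers of which at least $k/2$ leaves are read;
- $V_\sigma$, the number of unread leaves whose center is in $U_\sigma$;
- $Y_\sigma$, the number of these $V_\sigma$ leaves that are marked.

By construction, $V_\sigma\ge(k/2)(|U_\sigma|-H_\sigma)$.

To bound $H_\sigma$, generate $k$ leaves for each center first, and then place the $M$ leaves in their positions by a uniform random permutation. Condition on the generated columns, on $y$ and on the seed. Whichever new leaf position the run chooses, it finds a uniform draw from the leaves that it has not yet read. Hence any $r$ given leaves are all read with probability at most $(T_0/M)^r$. By a union bound, for every integer $i\ge0$,
$$P(H_\sigma\ge i)\le\big(N2^k(T_0/M)^{k/2}\big)^i\le8^{-i}.$$
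It follows that $E\exp(H_\sigma)\le(1-e/8)^{-1}<2$.

Next, condition on $\pi$, on $y$, on the seed, on the columns that are not leaves, and on the leaves that the run reads. This determines $U_\sigma$ and $V_\sigma$, while the unread leaves are still marked independently with probability $q$. The conditional expectation of $\exp(-Y_\sigma)$ is $\{1-q(1-e^{-1})\}^{V_\sigma}$, so
$$E\exp(0.6\,qV_\sigma-Y_\sigma)\le1.$$
The inequality $E\max_\sigma F_\sigma\le\log\sum_\sigma E\exp(F_\sigma)$ now gives
$$E\max_\sigma H_\sigma\le2B,\qquad E\max_\sigma(0.6\,qV_\sigma-Y_\sigma)\le B.$$

These bounds apply in particular to the state in which the algorithm actually enters the stage. Along the actual computation the sets $U_\sigma$ are disjoint, since each coefficient is printed once. Their expected total size is at least $0.9N$ by (A.3), and the $Y_\sigma$ sum to at most $Y$. Summing over the stages,
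$$EY\ge0.3\,qk\cdot0.9N-\frac{2T}{T_0}(0.6\,qk+1)B\ge0.27\,qM-\frac{2kTB}{T_0}.\tag{B.2}$$

Together, (B.1) and (B.2) give
$$TB\ge0.08\,qNT_0\ge c\,q\,p^{2-2/k}/k.$$
By (A.5) and the choice of $k$, each of $q$, $p^{-2/k}$ and $1/k$ is at least $\exp(-CL\sqrt{\log p})$. The theorem follows. ∎

### B.2 Proof of Theorem 2

From here on, put $M=\lceil p/2\rceil$. The *first half* consists of the first $p-M$ columns and the *second half* of the last $M$. Subscripts 1 and 2 refer to these halves. For a $(p-M)\times M$ matrix $A$, define
$$\Sigma(A)=\begin{pmatrix}I&A\\A^\top&I\end{pmatrix}.$$
Fix an algorithm with $R$ scans and $B$ bits. For given $y$ and $z$, let $\phi_j(A)$ be the probability that it clears $j$ when $\tilde X$ in (A.2) has independent $N(0,\Sigma(A))$ rows. The next lemma limits the reaction of the algorithm to a change in a random row of $A$.

**Lemma B.1.** *Fix $y$, $z$, a matrix $A$ with $\|A\|\le1/4$, and $\tau\le1/8$. Let $(J,\delta)$ be a random pair with finite support, where $J$ is uniform on $\{1,\dots,N\}$ for some $N\le p-M$, and $\delta\in\mathbb R^M$ satisfies $\|\delta\|\le\tau$. Let $\bar\delta$ be a fixed vector with $\|\bar\delta\|\le\tau$, and put $\Gamma=E(\delta-\bar\delta)(\delta-\bar\delta)^\top$. Then*
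$$E\big|\phi_J(A+e_J\delta^\top)-\phi_J(A)\big|\le C\Big[\tau^2+RB\Big(\frac{\tau^2}{N}+\|\Gamma\|\Big)+n\|\bar\delta\|^2\Big]^{1/2}.$$

Proof: Appendix C.3.

Let $k=s-1$ and $t=\eta\sqrt{\log p}/4$. Let $\tau\le\rho_0$ be a small constant, chosen at the end. We assume that $2L<\tau t\sqrt k$ and derive a contradiction.

**A perturbation that goes unnoticed.** Draw $y\sim N(0,I_n)$ and $z\sim N(0,I_p)$ independently. Mark the entries of $z_2$ with parameters $t$ and $b=\sqrt{2\log p}$. By (A.5), $p^{-\eta/2}\le q\le1/2$ for large $p$. Let $\mathcal H$ be the set of marked entries and $H$ its size. With probability tending to one, $H\ge qM/2\ge k$, and we work on this event.

Draw $S$ uniformly from the subsets of $\mathcal H$ of size $k$. Independently, draw $J$ uniformly from the first half, so that $N=p-M$. Put $\delta=\tau1_S/\sqrt k$, and let $\bar\delta$ be its mean given $\mathcal H$. The formulas for sampling without replacement give
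$$\|\bar\delta\|^2=\frac{\tau^2k}{H},\qquad\|\Gamma\|=\frac{\tau^2(H-k)}{H(H-1)}\le\frac{\tau^2}{H}.$$
Since $(RB+ns)/H\to0$, Lemma B.1 with $A=0$ and (A.3) yield
$$E\phi_J(e_J\delta^\top)\ge0.9-C\tau-o(1).\tag{B.3}$$

**The perturbed data are close to an alternative.** Consider a second way to generate $(S,\mathcal H,z)$. Draw $S$ uniformly from the subsets of the second half of size $k$, and draw $z$ and the marks conditional on all of $S$ being marked. Given $H$, the two procedures have the same law.

The laws of $H$ are $\mathrm{Bin}(M,q)$ and $k+\mathrm{Bin}(M-k,q)$. Shifting a binomial law by one changes it in total variation by its largest point mass. The distance between the two laws is therefore at most $Ck/\sqrt{qM}$, which vanishes because $k^2\le n\le p^{1-\eta}$.

Write $\Sigma'=\Sigma(e_J\delta^\top)$, and view $1_S$ and $e_J$ as vectors in $\mathbb R^p$. Under the second procedure, the law of $z$ given $(S,J)$ is within $k/p$ of $N(t1_S,I_p)$. By (A.1), the latter is within $C\tau$ of $N(t1_S,\Sigma')$. After these replacements, the data in (B.3) have conditional law $Q_{\beta,\Sigma'}$, where
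$$\sqrt n\,\beta=t\,\Sigma'^{-1}1_S=\frac{t}{1-\tau^2}\big(1_S-\tau\sqrt k\,e_J\big).$$
This vector has $s$ nonzero entries, $n\|\beta\|^2\le Cs\log p$, and $\sqrt n|\beta_J|>2L$. By (A.4),
$$E\phi_J(e_J\delta^\top)\le0.1+C\tau+o(1).$$
For a sufficiently small $\tau$, depending only on $\kappa$, this contradicts (B.3). Hence $L\ge\tau\eta\sqrt{(s-1)\log p}/8$. ∎

### B.3 Proof of Theorem 3

If the claim fails, then along a subsequence the algorithms have a constant accuracy $L>0$. By the hypotheses, we can choose integers $d$ and $N$ with
$$d=o(s^2),\qquad N=o(p),\qquad\log p=o(d),\qquad RB\log^2p=o(Nd).\tag{B.4}$$
All $o(1)$ and $o_p(1)$ terms below are uniform in $j\le N$. On events of vanishing probability, variables may be defined arbitrarily.

**The design.** We fix subsets $D_1,\dots,D_N$ of the second half, each of size $d$, with two properties:

1. Every column lies in at most $d_*=o(d)$ of the sets.
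2. The vectors $c_j=1_{D_j}-(d/M)\mathbf 1$ satisfy $\|\sum_jc_jc_j^\top\|\le Cd\log p$.

To see that such sets exist, draw them independently and uniformly. The first property holds with probability tending to one for $d_*=2Nd/M+C\log p$, by the Chernoff bound. For the second, we use that independent positive semidefinite $M\times M$ matrices $F_j$ with $\|F_j\|\le d$ satisfy $E\|\sum_jF_j\|\le C(\|\sum_jEF_j\|+d\log M)$ (Tropp, 2012). Here $\|c_j\|^2\le d$ and $\|Ec_jc_j^\top\|\le d/M$, so the second property holds with probability at least $1/2$.

Let $g_1,\dots,g_N\in\mathbb R^M$ be independent, where $g_j$ is standard normal on $D_j$ and zero elsewhere. Let $A$ have rows $a_j=\rho g_j/\sqrt d$ for $j\le N$, and zero rows otherwise.

For a matrix of dimensions at most $p$ with independent centered normal entries, Bandeira and van Handel (2016) show that the expected norm is at most $C(\sigma+\sigma_*\sqrt{\log p})$. Here $\sigma^2$ is the largest row or column sum of the variances, and $\sigma_*^2$ is the largest variance. In our case $\sigma=\rho$ and $\sigma_*=\rho/\sqrt d$. By Gaussian concentration, we can therefore fix a constant $\rho\in(0,\rho_0]$ such that $\|A\|\le\rho_0$ with probability tending to one.

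Draw $y\sim N(0,I_n)$ and $z_2\sim N(0,I_M)$, independently of each other and of $A$. Then draw
$$z_1\sim N(Az_2,\,I-AA^\top).\tag{B.5}$$
Given $A$, we have $z\sim N(0,\Sigma(A))$. Hence $E\phi_j(A)\ge0.9-o(1)$ by (A.3).

**A perturbation that goes unnoticed.** Put $t=3L/\rho$, and let $z^{(j)}$ be $z_2$ with the entries outside $D_j$ set to zero. Define
$$\delta_j=\frac{\rho t}{d}z^{(j)},\qquad\bar\delta=\frac{\rho t}{M}z_2,\qquad\text{so that}\qquad\delta_j-\bar\delta=\frac{\rho t}{d}\operatorname{diag}(z_2)\,c_j.$$
With probability tending to one, $\|z_2\|_\infty^2\le4\log p$ and $\|z_2\|^2\le2M$. On this event, apply Lemma B.1 to $(J,\delta_J)$, with
$$\tau^2=\frac{4\rho^2t^2\log p}{d},\qquad\|\Gamma\|\le\frac{Ct^2\log^2p}{Nd},\qquad n\|\bar\delta\|^2\le\frac{2t^2n}{M}.$$
By (B.4) and $n=o(p)$, the resulting bound vanishes. Therefore
$$\frac1N\sum_{j=1}^NE\phi_j(A+e_j\delta_j^\top)\ge0.9-o(1).\tag{B.6}$$

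**The perturbed data are close to a mixture of alternatives.** Fix $j$ and write $A'=A+e_j\delta_j^\top$. This matrix arises from $A$ by replacing $g_j$ with $g_j'=g_j+tz^{(j)}/\sqrt d$. We change the law of $(A',z)$ in three steps, each of which costs $o(1)$ in total variation.

*Step 1.* The mean in (B.5) equals $A'z_2-(\delta_j^\top z_2)e_j$, and $\delta_j^\top z_2=\rho t+o_p(1)$. Moreover, $\|a_j\|^2=\rho^2+o_p(1)$ and
$$E\sum_{i\ne j}(a_i^\top a_j)^2=\frac{\rho^4}{d^2}\sum_{i\ne j}|D_i\cap D_j|\le\frac{d_*}{d}=o(1).$$
Thus $\|AA^\top e_j-\rho^2e_j\|=o_p(1)$. We also have $\|A'A'^\top-AA^\top\|_F=o_p(1)$, because $\|\delta_j\|=o_p(1)$. By (A.1), we may replace (B.5) with
$$z_1\sim N\Big(A'z_2-\frac{\rho t}{1-\rho^2}(I-A'A'^\top)e_j,\ I-A'A'^\top\Big).\tag{B.7}$$

*Step 2.* On $D_j$, the entries of $(g_j',z_2)$ form $d$ independent centered normal pairs, with variances $1+t^2/d$ and $1$ and covariance $t/\sqrt d$. They are independent of the other entries of $A'$ and $z_2$. By (A.1), exchanging the two variances costs at most $Ct^2/\sqrt d$.

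After the exchange, $A'$ has the law of $A$, and $z_2\mid A'\sim N(tg_j'/\sqrt d,\,I_M)$. Together with (B.7), this means that
$$z\mid A'\sim N\big(\Sigma(A')\bar\theta,\,\Sigma(A')\big),\qquad\bar\theta_1=-\frac{\rho t}{1-\rho^2}e_j,\qquad\bar\theta_2=\frac{t}{1-\rho^2}\frac{g_j'}{\sqrt d}.$$
Indeed, under this law $z_2$ has mean $A'^\top\bar\theta_1+\bar\theta_2=tg_j'/\sqrt d$, and $z_1$ given $z_2$ has mean $A'z_2+(I-A'A'^\top)\bar\theta_1$.

*Step 3.* The vector $\bar\theta$ has $d+1$ nonzero entries, so we replace it with a random sparse vector. By (B.4), there is a sequence $a\to0$ with $\sqrt d/a=o(s)$ and $\sqrt{\log p/d}=o(a)$. With probability tending to one, $\|\bar\theta_2\|\le2t$ and $\|\bar\theta_2\|_\infty\le a$.

Set $\theta_1=\bar\theta_1$. Independently for each $l$, let the $l$-th entry of $\theta_2$ equal $a\operatorname{sign}(\bar\theta_{2l})$ with probability $|\bar\theta_{2l}|/a$, and zero otherwise. The entries of $\theta_2-\bar\theta_2$ are centered, bounded by $a$, and have variances at most $a|\bar\theta_{2l}|$.

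Let $\tilde\theta$ be an independent copy of $\theta$ given $A'$. The chi-squared divergence of the mixture $E_\theta N(\Sigma(A')\theta,\Sigma(A'))$ from $N(\Sigma(A')\bar\theta,\Sigma(A'))$ equals
$$E\exp\{(\theta-\bar\theta)^\top\Sigma(A')(\tilde\theta-\bar\theta)\}-1\le\prod_l\big(1+a^2\bar\theta_{2l}^2\big)-1\le e^{4a^2t^2}-1=o(1).$$
Here we used that the lower right block of $\Sigma(A')$ is the identity, and that $e^x\le1+x+x^2$ for $|x|\le1$.

After the three steps, the data in the $j$-th term of (B.6) have conditional law $Q_{\beta,\Sigma(A')}$ with $\beta=\theta/\sqrt n$. The expected number of nonzero entries of $\theta_2$ is at most $2t\sqrt d/a=o(s)$. With probability tending to one, we thus have $\|\beta\|_0\le s$, $n\|\beta\|^2\le s$ and $\|A'\|\le2\rho_0$. In addition, $\sqrt n|\beta_j|\ge\rho t=3L$. By (A.4), every term in (B.6) is at most $0.1+o(1)$, which is a contradiction. ∎

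### B.4 Proof of Theorem 4

The values of $\mathcal T_\lambda$ are multiples of $\lambda$, and
$$|x-u|\le\lambda\quad\text{implies}\quad|\mathcal T_\lambda(x)|\le|u|\ \text{ and }\ |\mathcal T_\lambda(x)-u|\le3\lambda.\tag{B.8}$$
Consider a batch of $r\ge\log p$ rows with second moment matrix $\hat\Sigma$, regressors $X_\circ$ and errors $\varepsilon_\circ$. Let $w$ be independent of the batch. By Bernstein's inequality, with probability $1-O(p^{-3})$,
$$\|(\hat\Sigma-\Sigma)w\|_\infty\le C\|w\|\sqrt{\frac{\log p}{r}},\qquad\Big\|\frac1rX_\circ^\top\varepsilon_\circ\Big\|_\infty\le C\sqrt{\frac{\log p}{r}}.\tag{B.9}$$
We use (B.9) at most $O(pK)$ times. We work on the event that it holds each time and that all entries of $X$ and $y$ are at most $p$ in absolute value.

Every iteration takes two scans. The first accumulates the product of the batch with the current iterate. The second computes and thresholds the new iterate, one entry at a time. Running sums are rounded to multiples of $p^{-10}$, so each takes $O(\log p)$ bits. The rounding errors are negligible relative to the thresholds and to $n^{-1/2}$. If the memory bound is exceeded, which happens only outside the event above, the remaining estimates are printed as zero.

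**Part (a).** Put $h^i=b^i-\beta$, and suppose that $\|h^{i-1}\|\le1$. This holds for $i=1$. By (B.9), the argument of $\mathcal T_{\lambda_i}$ is entrywise within $\lambda_i$ of $\beta+(I_p-\Sigma/\kappa)h^{i-1}$. Apply the first bound in (B.8) off the support of $\beta$, and the second bound on it. Since $\|I_p-\Sigma/\kappa\|\le\vartheta$,
$$\|h^i\|\le\vartheta\|h^{i-1}\|+3\lambda_i\sqrt s\le\vartheta\|h^{i-1}\|+C(K+1-i)\sqrt{s\log p/n}.$$
The last term vanishes uniformly in $i$, so $\|h^i\|\le1$ by induction. Unrolling the recursion and using $\sum_{r\ge0}(r+2)\vartheta^r<\infty$, we find that $\|h^{K-1}\|$ and $\|h^K\|$ are at most $C\sqrt{s\log p/n}$. This proves the accuracy claim.

By (B.8), $b^K$ has at most $\|h^{K-1}\|^2/\lambda_K^2\le Cs$ nonzero entries off the support of $\beta$. Hence
$$\|\hat\beta^{\rm init}-\beta\|_1\le Cs\sqrt{\log p/n}.\tag{B.10}$$
Finally, $\|b^i\|_0\le\|b^i\|^2/\lambda_i^2\le Cn$ for all $i$, so $O(n\log p)$ bits suffice.

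**Part (b).** We have $Km=O(s^2\log^6p)=o(n)$, so the required rows are available and $n_*/n\to1$. By (B.8), (B.9) and induction,
$$\|w^i\|\le\vartheta^i,\qquad\|w^i\|_0\le\lambda^{-2},\qquad\|w^i-w^{i-1}+\Sigma w^{i-1}/\kappa\|_\infty\le3\lambda.$$
Summing the last relation over $i=1,\dots,K$ gives
$$\|\Sigma\gamma_j-e_j\|_\infty\le3K\lambda+\vartheta^K\le\frac{C}{s\log p}.\tag{B.11}$$
The first relation gives $\|\gamma_j\|\le\kappa$.

Let $\hat\Sigma_*=X_*^\top X_*/n_*$. The estimation error is $\sqrt n(\hat\beta_j-\beta_j)=Z_j+\Delta_j$, where
$$Z_j=\frac{\sqrt n}{n_*}\gamma_j^\top X_*^\top\varepsilon_*,\qquad\Delta_j=\sqrt n\,(e_j-\hat\Sigma_*\gamma_j)^\top(\hat\beta^{\rm init}-\beta).$$
The $\gamma_j$ are functions of $X$ that are independent of $X_*$. Thus $Z$ is centered normal given $X$, and (B.9) to (B.11) yield
$$\|\Delta\|_\infty\le C\Big(\frac{1}{s\log p}+\sqrt{\frac{\log p}{n}}\Big)s\sqrt{\log p}=o(1).$$

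By chi-squared tail bounds, both $\hat\Omega_{jj}=(n/n_*)\gamma_j^\top\hat\Sigma_*\gamma_j$ and $\hat\omega_j$ equal $(1+o_p(1))\gamma_j^\top\Sigma\gamma_j$, uniformly in $j$. Furthermore, $\gamma_j^\top\Sigma\gamma_j\le\kappa^3$. Cauchy-Schwarz and (B.11) give $\gamma_j^\top\Sigma\gamma_j\ge(e_j^\top\Sigma\gamma_j)^2=1-o(1)$.

The initial estimator and its residual occupy $O(n\log p)$ bits. Each coefficient needs $O(K)$ scans and a further
$$O\big((m+K\lambda^{-2})\log p\big)=O(s^2\log^6p)$$
bits. Processing $\lfloor cB/(s^2\log^6p)\rfloor\ge1$ coefficients at a time gives the stated number of scans. ∎

## Appendix C: Proofs of the lemmas

### C.1 Proof of Lemma A.1

Assume $\epsilon>0$, and put $v=1+\epsilon$ and $u=X\beta/\sqrt\epsilon$. Under both laws, $X-u\beta^\top\Sigma/\sqrt\epsilon$ is independent of $(y,u)$ and has the same distribution. It remains to compare
$$P_{\beta,\Sigma}:\quad y\sim N(0,vI_n),\qquad u\mid y\sim N(\sqrt\epsilon\,y/v,\ I_n/v),$$
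$$Q_{\beta,\Sigma}:\quad y\sim N(0,I_n),\qquad u\mid y\sim N(\sqrt{n\epsilon}\,\bar y,\ I_n).$$
The two changes of variance contribute at most $Cn\epsilon^2$ to the divergence. The change of mean contributes
$$\frac{v\epsilon}{2}E_Q\big(\sqrt n-\|y\|/v\big)^2\le C\epsilon(1+n\epsilon^2).\qquad∎$$

### C.2 Proof of Lemma A.2

We use the Föllmer drift as presented by Lehec (2013, Proposition 1, Theorem 4 and Section 2.5). For a standard Brownian motion $W$ and any adapted process $u$,
$$\operatorname{Ent}\Big(W_1+\int_0^1u_t\,dt\Big)\le\frac12E\int_0^1\|u_t\|^2dt.\tag{C.1}$$
Let $f$ be a bounded density and let $P_t$ be the heat semigroup. The solution of $dY_t=dW_t+u_t\,dt$, with $Y_0=0$ and $u_t=\nabla\log P_{1-t}f(Y_t)$, has an endpoint $Y_1$ with density $f$, and it attains equality in (C.1).

The drift coefficient is smooth for $t<1$. Pathwise uniqueness therefore holds, and $u$ is an adapted function of $W$. As $Y_t$ has density $P_{1-t}f$ with respect to $N(0,tI)$, we also have $Eu_t=\nabla P_1f(0)=\mu_f$.

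(i) Let $u$ be this drift for the law of the matrix $G$. Since $Wv_i$ is a standard Brownian motion, (C.1) gives $\operatorname{Ent}(Gv_i)\le\frac12E\int_0^1\|u_tv_i\|^2dt$. The claim follows from $\sum_ia_i\|u_tv_i\|^2\le\|\sum_ia_iv_iv_i^\top\|\,\|u_t\|_F^2$.

(ii) Let $W$ and $W'$ be standard Brownian motions with correlation $r$ in each coordinate. Let $u$ be the drift for $f$ driven by $W$, and $u'$ the drift for $g$ driven by $W'$. Let $\nu$ be the joint law of the two endpoints, and $\nu_r$ the law of $(\xi,\chi)$. Applying (C.1) after a linear change of variables gives
$$\mathrm{KL}(\nu\,\|\,\nu_r)\le\frac{1}{2(1-r^2)}E\int_0^1\big(\|u_t\|^2+\|u_t'\|^2-2r\,u_t^\top u_t'\big)dt.$$

In the Wiener chaos expansion of the covariance between a function of $W$ and a function of $W'$, the $k$-th term carries the factor $r^k$. Their correlation is thus at most $r$ in absolute value, and
$$Eu_t^\top u_t'\ge\mu_f^\top\mu_g-\frac r2\big(E\|u_t\|^2+E\|u_t'\|^2\big).$$
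Consequently,
$$\mathrm{KL}(\nu\,\|\,\nu_r)\le\frac{(1+r^2)(\operatorname{Ent}f+\operatorname{Ent}g)-r\,\mu_f^\top\mu_g}{1-r^2}.$$
The marginals of $\nu$ have densities $f$ and $g$, so Jensen's inequality gives
$$\log E[f(\xi)g(\chi)]\ge\operatorname{Ent}f+\operatorname{Ent}g-\mathrm{KL}(\nu\,\|\,\nu_r).$$
Combining the last two displays proves (ii). ∎

### C.3 Proof of Lemma B.1

The argument is a direct sum version of the bound of Hadar et al. (2019) for a single correlation, and we borrow their use of common randomness. Rahmani et al. (2025) give related bounds for estimating cross-covariance matrices.

Put $\delta^\circ=\delta-\bar\delta$. By (A.1), replacing $\delta$ with $\delta^\circ$ changes $\phi_J(A+e_J\delta^\top)$ by at most $C\sqrt n\|\bar\delta\|$. It remains to compare $\phi_J(A+e_J\delta^{\circ\top})$ with $\phi_J(A)$.

Fix a value $(j,\delta^\circ)$ with $\delta^\circ\ne0$. Put $v=\delta^\circ/\|\delta^\circ\|$ and $r=2\|\delta^\circ\|\le4\tau\le1/2$. Write
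$$\tilde X=F+G/\sqrt2,$$
where $F$ has independent $N(0,\Sigma(A)-I_p/2)$ rows and is independent of $G$. The two laws of $\tilde X$ arise when the rows of $G$ are $N(0,I_p)$ and $N(0,\Sigma(re_jv^\top))$. Call these laws $P_0$ and $P_r$.

Let $\xi=G_1e_j$ and $\chi=G_2v$. These vectors are independent under $P_0$ and have cross-covariance $rI_{n-1}$ under $P_r$. The remaining components of $G_1$ and $G_2$ have the same law in both cases, and are independent of each other and of $(\xi,\chi)$.

Condition on $F$ and on the seed, so that the algorithm is a deterministic function of $(G_1,G_2)$. Let $\Pi$ list the states at the moments when a scan moves from one half to the other. It has at most $2RB$ bits. Let $\Pi_j$ consist of $\Pi$ and two further bits, which record for each half whether $j$ was cleared while that half was being read.

Given the listed states, the computation on each half depends only on that half. Each event $\{\Pi_j=\pi\}$ is therefore a product set $\{G_1\in\mathcal E_1,\ G_2\in\mathcal E_2\}$. If it has positive probability, define the bounded densities
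$$f(\xi)=\frac{P_0(\mathcal E_1\mid\xi)}{P_0(\mathcal E_1)},\qquad g(\chi)=\frac{P_0(\mathcal E_2\mid\chi)}{P_0(\mathcal E_2)}.$$
Then
$$\frac{P_r(\Pi_j=\pi)}{P_0(\Pi_j=\pi)}=E_r[f(\xi)g(\chi)].$$
Under $P_0$ and given $\Pi_j=\pi$, the vectors $\xi$ and $\chi$ are independent with densities $f$ and $g$.

Apply Lemma A.2(ii) and average over $\pi$ under $P_0$. The term $\mu_f^\top\mu_g$ averages to $E_0[\xi^\top\chi]=0$. The entropies average to the mutual informations $I(\xi;\Pi_j)$ and $I(\chi;\Pi_j)$ under $P_0$. Removing the two extra bits lowers each by at most $\log4$. Hence
$$\mathrm{KL}\big(P_0^{\Pi_j}\,\|\,P_r^{\Pi_j}\big)\le3r^2\big[I(G_1e_j;\Pi)+I(G_2v;\Pi)+2\log4\big].\tag{C.2}$$

Under $P_0$, the joint law of $(G,\Pi)$ does not depend on $(j,\delta^\circ)$. Apply Lemma A.2(i) to the conditional laws of $G_1$ and $G_2$ given $\Pi$, and average over $\Pi$. With expectations now taken over $(J,\delta)$,
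$$E\,I(G_1e_J;\Pi)\le\frac{I(G_1;\Pi)}{N}\le\frac{2RB}{N},$$
$$E\big[r^2I(G_2v;\Pi)\big]\le4\|\Gamma\|\,I(G_2;\Pi)\le8RB\|\Gamma\|.$$
The expectation of (C.2) is thus at most $C[\tau^2+RB(\tau^2/N+\|\Gamma\|)]$.

Whether $j$ is cleared is a function of $\Pi_j$. The lemma follows from the inequalities of Pinsker and Jensen, after averaging over $F$ and the seed. ∎
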